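# On the generalization error of partially-connected tanh recurrent networks: a sign condition on minors gives logarithmic dependence on the horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially-connected recurrent neural networks (RNNs) assign a block of neurons to each unit of a process and pass information only downstream. Their generalization bound has been argued to be smaller than that of fully-connected RNNs, but the size of the gain was left open. In this work, we study tanh networks with bounded weights and inputs, trained on $m$ independent sequences of length $t$. If the diagonal blocks lie in a compact set of matrices satisfying a sign condition on their minors, which we call coherence, the generalization gap is $O(\log t/\sqrt m)$. The blocks may be dense, of any fixed size and strongly expanding. Fully-connected networks with at least two neurons, three inputs and a large enough weight bound have a worst-case gap of order $\sqrt{t/m}$ for $m\ge t$. Coherence is also necessary for expanding blocks with no zero minor: given enough inputs and a large enough weight bound, its failure forces the order $\sqrt{t/m}$.

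**Keywords:** Generalization error; Recurrent neural networks; Partially-connected RNN; Total positivity; Model predictive control; Nonlinear systems

## 1. Introduction

A recurrent model inside a model predictive controller (MPC) is run for many time steps, so it matters how the required amount of data grows with the horizon $t$. The norm-based bound of Wu et al. (2021) is exponential in $t$ once the norm of the recurrent matrix exceeds one. The recent size-independent bound of Shamir (2026) for deep networks likewise contains a product of operator norms. By counting parameters, Chen et al. (2020) obtained a gap of order $\sqrt{t/m}$, up to logarithms, for expanding tanh networks, and an almost horizon-free gap for contractive ones. In general a number of samples linear in $t$ is needed (Koiran and Sontag, 1998), even with bounded weights (Hammer, 1997). Logarithmic growth is known for linear recurrences (Dasgupta and Sontag, 1996) and for networks with noise added to every neuron (Pour and Ashtiani, 2023).

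Process knowledge offers another way to restrict the model. Wu et al. (2020) removed the connections from downstream to upstream units. Theorem 1 of Alhajeri et al. (2023), the closest earlier result, states that such a partially-connected RNN (PCRNN) has a smaller generalization bound than a fully-connected RNN (FCRNN). It compares two upper bounds of the same order in $t$ and $m$, and its proof supposes that the retained weights are close in the two trained models. The statistical advantage of cascade networks has similarly been attributed to their smaller number of weights (Knorozova and Ronca, 2024).

Motivated by this, we compare the worst-case gaps themselves. For PCRNNs with coherent diagonal blocks, we reduce the factor $\sqrt t$ to $\log t$ without contraction or noise. Under the conditions of Corollary 1, the ratio of the PCRNN gap to the FCRNN gap is then $O(\log t/\sqrt t)$, and coherence is exactly what decides this gain for generic expanding blocks. We treat the tanh activation, which Alhajeri et al. (2023) use in their simulations; their theorem assumes a positively homogeneous one. Our constants are not explicit, and our lower bounds use time-varying inputs.

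Section 2 fixes the notation and Section 3 the models. Section 4 proves the upper and lower bounds. Section 5 gives a consequence for MPC, and Section 6 illustrates the results on two reactors in series.

## 2. Preliminaries

### 2.1. Notation

For vectors and finite sequences of vectors, $\|\cdot\|$ is the largest modulus of an entry, and $\mathbb D(z,r)$ is the closed complex ball in this norm. The Euclidean norm is $\|\cdot\|_2$. Matrices and exterior forms carry the norms induced by the Euclidean norm.

The submatrix of $A$ with rows $I$ and columns $J$ is $A[I,J]$. The compound matrix $\wedge^kA$ has the entries $\det A[I,J]$, $|I|=|J|=k$. It is multiplicative in $A$, and $\|\wedge^kA\|=\sigma_1\cdots\sigma_k$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $A$.

A *rational function of degree at most $\kappa$* is a quotient of real polynomials of degree at most $\kappa$ whose denominator has no real zero. Complex quantities are treated as pairs of real ones. Substituting $N$ rational functions of degree $\kappa'$ into one of degree $\kappa$ gives degree at most $N\kappa\kappa'$.

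### 2.2. Class of systems

We have in mind a process $\dot x=F(x)+G(x)u$ made of $M$ units, each influenced only by itself and by earlier units. The process enters the analysis only through the data, which are $m$ sequences $(\mathbf x_{i,s},\tilde{\mathbf y}_{i,s})_{s=1}^t$ of inputs in $\mathbb R^{d_x}$ and target outputs in $\mathbb R^{d_y}$.

## 3. Recurrent neural networks (RNNs)

The model has $d_h$ hidden neurons:

$$\mathbf h_s=\tanh(U\mathbf h_{s-1}+W\mathbf x_s),\qquad \mathbf y_s=V\mathbf h_s,\qquad \mathbf h_0=0. \tag{1}$$

Some weights may be fixed at zero, and $p$ is the number of the remaining ones. The class $\mathcal H_t$ consists of the admissible maps $(\mathbf x_1,\dots,\mathbf x_t)\mapsto\mathbf y_t$.

**Assumption 1.** The inputs satisfy $\|\mathbf x_s\|\le1$, and every row of $U$, $W$ and $V$ has $\ell_1$-norm at most $B$, where $B\ge1$.

**Assumption 2.** The training and test sequences are independent and identically distributed. Dependence within a sequence is arbitrary.

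**Assumption 3.** The loss $L(\mathbf y,\tilde{\mathbf y})$ takes values in $[0,1]$ and is $L_r$-Lipschitz in $\mathbf y$ for the Euclidean norm.

Bounded inputs and bounded Frobenius norms give Assumption 1 after rescaling. The FCRNN class contains all weights allowed by Assumption 1.

### 3.1. Physics-informed RNNs

In a PCRNN the neurons form $M$ blocks and $U$ is block lower triangular. We add prior knowledge on the signs inside each block.

**Definition 1.** An $n\times n$ matrix $A$ is *coherent* if, for each $k=1,\dots,n$, there are a sign $\epsilon_k$ and a diagonal sign matrix $S_k$ such that $\epsilon_kS_k(\wedge^kA)S_k$ is entrywise nonnegative and has an entrywise positive power.

Up to the signs $\epsilon_k$, conditions of this kind were studied by Kushel (2012) as a generalization of total positivity. Coherent matrices are invertible. Coherence is preserved under multiplication by a nonzero scalar, so it says nothing about stability. Examples are:

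- invertible $2\times2$ matrices with $A_{11}A_{22}>0$ and $A_{12}A_{21}>0$;
- oscillatory matrices (Gantmacher and Krein, 2002), which include totally positive matrices and tridiagonal matrices with positive off-diagonals and a strictly dominant positive diagonal;
- symmetric invertible matrices with generic eigenvectors and sufficiently large ratios between successive eigenvalue moduli, for which one term dominates the Cauchy–Binet expansion of each minor.

The tridiagonal pattern is that of a staged unit with back-mixing. Its orderly dynamics are classical (Smillie, 1984; Margaliot and Sontag, 2019).

**Assumption 4.** The matrix $U$ is block lower triangular with $M$ diagonal blocks, which belong to a compact set $\mathcal K$ of coherent matrices of bounded size.

No sign condition is placed on $W$, $V$ or the connections between blocks.

## 4. Generalization error

Until Section 4.4, $C$ and $c$ denote positive constants that depend only on $\mathcal K$ and $B$ and may change from line to line.

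### 4.1. General considerations

**Definition 2.** The *gap* of a model is its expected loss at time $t$ minus its mean training loss at time $t$. The *worst-case gap* $\nu(\mathcal H_t,m)$ is the expectation of the largest gap in $\mathcal H_t$, maximized over data distributions and over losses with $L_r=1$.

**Definition 3.** The class *shatters* $d$ input sequences if, for one fixed output coordinate and every $\sigma\in\{\pm1\}^d$, some model has outputs $y^{(i)}$ on these sequences with $\sigma_iy^{(i)}\ge1$ for all $i$.

The next two lemmas are standard. The first follows the method of Goldberg and Jerrum (1995).

**Lemma 1.** *Let Assumptions 1–3 hold. Suppose that, for every $\varepsilon\in(0,1]$ and every input sequence, each output is within $\varepsilon$ of a rational function of the weights, uniformly over admissible weights, whose degree $\kappa\ge1$ satisfies $\log(2\kappa)\le\Theta\log(2/\varepsilon)$. Then $\nu(\mathcal H_t,m)\le Cd_y\sqrt{p\Theta/m}$. With probability at least $1-\delta$, every gap is at most*

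$$CL_rd_y\sqrt{\frac{p\Theta}{m}}+3\sqrt{\frac{\log(2/\delta)}{2m}}.$$

**Proof.** By Warren (1968), $N\ge p$ polynomials of degree $\kappa$ in $p$ variables have at most $(8e\kappa N/p)^p$ sign patterns. A quotient $P/Q$ exceeds a threshold $b$ exactly when $(P-bQ)Q>0$. The approximants of one output therefore have pseudo-dimension $d\le Cp\log(2\kappa)$.

A bounded class of pseudo-dimension $d$ has empirical $L_2$ covering numbers at most $(C/\varepsilon)^{Cd}$ (Haussler, 1995). Hence each output class has metric entropy at most $Cp\Theta\log^2(2/\varepsilon)$ at scale $2\varepsilon$. Dudley's integral bounds its Rademacher complexity by $C\sqrt{p\Theta/m}$. Passing to the loss class costs a factor $\sqrt2L_rd_y$ (Maurer, 2016). The expected largest gap is at most twice the expected complexity, and the probability bound is Theorem 3.3 of Mohri et al. (2018). □

**Lemma 2.** *If $\mathcal H_t$ shatters $d$ sequences, then $\nu(\mathcal H_t,m)\ge\frac14\min\{1,\sqrt{d/m}\}$.*

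**Proof.** We may assume $d\le m$. Draw one of the $d$ sequences uniformly and give it an independent uniform label $\pm1$. As the loss, take one quarter of the squared error after clipping to $[-1,1]$. Every shattering model has expected loss $1/2$.

If $Y_i$ is the sum of the labels observed at sequence $i$, one such model has gap $\sum_i|Y_i|/(2m)$. Since $\mathbb EY_i^2=m/d$ and $\mathbb EY_i^4\le4(m/d)^2$, Hölder's inequality gives $\mathbb E|Y_i|\ge\frac12\sqrt{m/d}$. □

### 4.2. Trajectories of a coherent block

Consider one block of size $n$ on a window of $\ell\le t$ steps:

$$h_s=\tanh(Ah_{s-1}+a_s),\qquad s=1,\dots,\ell,\qquad A\in\mathcal K,\quad\|a_s\|\le3B. \tag{2}$$

A *trajectory* is a real solution $h=(h_0,\dots,h_\ell)$ with $\|h_0\|\le4$. Both the variational equation and the equation for the difference of two trajectories have the form

$$\delta_s=\Gamma_sA\,\delta_{s-1}, \tag{3}$$

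where $\Gamma_s$ lies in the set $\mathcal G$ of diagonal matrices with entries in $[\operatorname{sech}^2(7B),1]$.

**Lemma 3.** *For every $(A,(\Gamma_s))\in\mathcal K\times\mathcal G^{\mathbb Z}$, Eq. (3) has solutions $g_j(s)e_j(s)$, $j=1,\dots,n$, with scalars $g_j(s)>0$, such that:*

*(a) the matrices $E(s)=[e_1(s),\dots,e_n(s)]$ and their inverses have norm at most $C$;*

*(b) $g_i(s)/g_j(s)$ is nondecreasing in $s$ whenever $i<j$;*

*(c) the line spanned by $e_j(s)$ is a fixed continuous function of $(A,(\Gamma_{s+k})_{k\in\mathbb Z})$ in the product topology.*

**Proof.** The matrices $\wedge^k\Gamma_s$ are positive and diagonal, so they commute with $S_k$. By Definition 1 and compactness, products of a fixed number of factors $\epsilon_kS_k\wedge^k(\Gamma_sA)S_k$ have all entries in $[c,C]$. By the contraction theorem of Birkhoff (1957), a product of $N$ factors is within relative distance $Ce^{-cN}$ of a matrix of rank one. The ratio of the second to the first singular value of a $k$th compound is $\sigma_{k+1}/\sigma_k$. Thus every product of $N$ matrices $\Gamma_sA$ satisfies $\sigma_{k+1}/\sigma_k\le Ce^{-cN}$.

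By Theorem A of Bochi and Gourmelon (2009), a continuous invertible linear cocycle over a homeomorphism of a compact space that has this uniform gap has a continuous dominated splitting of index $k$. We apply this to the shift on $\mathcal K\times\mathcal G^{\mathbb Z}$ for every $k<n$. Dominated splittings of different indices are nested, so they give a continuous invariant splitting into $n$ lines. Domination implies that nonzero solutions $v_j(s)$ on these lines satisfy

$$q_j(s):=\sup_{s'\ge s}\frac{\|v_{j+1}(s')\|}{\|v_j(s')\|}\le C\,\frac{\|v_{j+1}(s)\|}{\|v_j(s)\|}.$$

Put $g_1=\|v_1\|$, $g_{j+1}=q_jg_j$ and $e_j=v_j/g_j$. Each $q_j$ is nonincreasing, which gives (b). The lengths of the $e_j$ lie in $[c,C]$, and the lines are uniformly independent by compactness, which gives (a). □

A *frame* along a trajectory is obtained by extending its variational equation in any way to all integer times and applying Lemma 3. A frame restricts to a frame on any subwindow. We normalize $g_j(0)=1$, so that $e^{-Ct}\le g_j\le e^{Ct}$ on the window.

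Let $\bar g_j$ be the maximum of $g_j$ on the window and $s_j$ the last time it is attained. Lemma 3(b) gives $s_1\ge\dots\ge s_n$. Fix small constants $\varepsilon_0$ and then $\varepsilon_1$. Using fixed grids, round the $j$th row of $E(s_j)^{-1}$ to a vector $\lambda_j$ within $\varepsilon_0$, and round $h_{s_j}$ to a vector $o_j$ within $\varepsilon_1/2$. The list $(s_j,\lambda_j,o_j)_{j\le n}$ is the *label* of the framed trajectory. There are at most $Ct^n$ labels. Each defines a linear map on sequences,

$$\Lambda h'=(\lambda_j^Th'_{s_j})_{j\le n}.$$

The next lemma shows that these $n$ numbers are good coordinates near $h$, however unstable the block is.

**Lemma 4.** *For suitable $\varepsilon_0,\varepsilon_1$ and $r_0=c/t$, every framed trajectory $h$ has the following properties.*

*(a) If two trajectories $h',h''$ are within $3\varepsilon_1$ of $o_j$ at time $s_j$ for all $j$, then $\|h'-h''\|\le e^{Ct}\|\Lambda h'-\Lambda h''\|$.*

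*(b) There is a holomorphic map $\phi=(\phi_0,\dots,\phi_\ell)$, called the chart of $h$, from $\mathbb D(\Lambda h,r_0)$ to complex solutions of Eq. (2). It is real on real points and satisfies $\phi(\Lambda h)=h$, $\Lambda\phi(z)=z$ and $\|\phi_s'\|\le C$.*

*(c) On this polydisc, for $1\le k\le n$,*

$$\|\wedge^k\phi_\ell'\|\le C\prod_{j\le k}\frac{g_j(\ell)}{\bar g_j},\qquad\|\wedge^k\phi_0'\|\le C\prod_{j>n-k}\frac{g_j(0)}{\bar g_j}. \tag{4}$$

*At the center, $\phi_s'=E(s)\operatorname{diag}(g_j(s)/\bar g_j)\,Q^{-1}$, where $\|Q-I\|\le1/2$.*

**Proof.** (a) Extend the sequence $(\Gamma_s)$ for $h'-h''$ outside the window in the same way as the sequence for $h$, and let $\hat e_i,\hat g_i$ be given by Lemma 3. The matrices in Eq. (3) and their inverses are bounded. At time $s$, the two sequences therefore differ by at most $C^{1+|s-s_j|}\varepsilon_1$. By Lemma 3(c) and uniform continuity, a small $\varepsilon_1$ ensures

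$$|\lambda_j^T\hat e_j(s_j)|\ge c,\qquad|\lambda_j^T\hat e_i(s_j)|\le C\varepsilon_0\quad(i\ne j).$$

On the solutions of this difference equation, $\Lambda$ has the matrix $(\lambda_j^T\hat e_i(s_j)\hat g_i(s_j))_{j,i}$. By Lemma 3(b) and the order of the $s_j$, removing an inversion from a permutation $\pi$ does not decrease $\prod_j\hat g_{\pi(j)}(s_j)$. For small $\varepsilon_0$, the diagonal term thus dominates the determinant, whose modulus is at least $c\prod_j\hat g_j(s_j)\ge e^{-Ct}$. Cramer's rule proves (a).

(b) and (c). For any complex sequence $h'$ with $\|h'-h\|\le1/t$, consider Eq. (3) with $\Gamma_s=\operatorname{diag}(1-(h_s')^2)$. In the bases $E(s)$, its transition matrices are

$$(I+O(1/t))\operatorname{diag}\big(g_j(s)/g_j(s-1)\big).$$

The diagonal entries are nonincreasing in $j$. The $k$th compound therefore has norm at most $(1+C/t)\prod_{j\le k}g_j(s)/g_j(s-1)$.

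Take $n$ covectors of norm at most $C$, applied at times $\tau_1\ge\dots\ge\tau_n$, and evaluate them on the $n$ solutions with initial values $e_j(0)$. The resulting determinant satisfies

$$|\det|\le C\prod_jg_j(\tau_j). \tag{5}$$

To see this, pull the first covector back from $\tau_1$ to $\tau_2$, take its exterior product with the second, pull the result back to $\tau_3$, and continue to time zero. The compound bounds telescope, and $(1+C/t)^t\le e^C$.

For the covectors of $\Lambda$ and $h'=h$, the determinant is $\det Q\prod_j\bar g_j$, where

$$Q=\big(\lambda_j^Te_i(s_j)g_i(s_j)/\bar g_i\big)_{j,i}=I+O(\varepsilon_0).$$

This determinant is holomorphic in $h'$ and obeys Eq. (5). By the Schwarz lemma, its modulus is at least $\frac12\prod_j\bar g_j$ whenever $\|h'-h\|<c/t$. For such $h'$, Cramer's rule and Eq. (5) give $\|\delta\|\le C\|\Lambda\delta\|$ for every solution $\delta$.

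The complex solutions of Eq. (2) in this ball form a closed $n$-dimensional submanifold of it. We have shown that $\Lambda$ is locally invertible on this manifold, with inverse derivative bounded by $C$. Segments of length $r_0$ starting at $\Lambda h$ therefore lift without leaving the ball, if $tr_0$ is a small enough constant. The lifts define $\phi$ and prove (b).

A $k\times k$ minor of $\phi_\ell'$ is, up to sign, a quotient of two determinants. The denominator belongs to $\Lambda$. In the numerator, $k$ covectors of $\Lambda$ are replaced by coordinates at time $\ell$. These come first in Eq. (5), which gives the first bound in Eq. (4). Coordinates at time zero come last, which gives the second. The formula at the center follows from the definition of $Q$. □

### 4.3. Physics-based RNNs generalization bound

We approximate the charts of a window by gluing the charts of its two halves. Each doubling will multiply the degree by a polynomial in $t$. Counting analytic charts goes back to Yomdin (1987), and the doubling resembles the bound of Gusfield (1980) for parametric shortest paths. Rational approximation of networks was studied by Telgarsky (2017).

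The gluing equations can be exponentially ill-conditioned, so we first construct a solver for them. For a map $G=(G_1,\dots,G_q)$, write $\omega_k=dG_1\wedge\dots\wedge dG_k$.

**Lemma 5.** *Let $q\le2n$ and $1/(C_1t)\le r\le1$. Let $G:\mathbb D(z^*,r)\subset\mathbb C^q\to\mathbb C^q$ be holomorphic, with $G(z^*)=0$, $\|G'\|\le C_1$, $|\det G'(z^*)|\ge e^{-C_1t}$ and*

$$\|\omega_k(z)\|\le C_1\|\omega_k(z^*)\|\qquad\text{for all }z\text{ and }k. \tag{6}$$

*Let $D\ge Ct$ be an integer, and let $\tilde G$ be a polynomial map of degree at most $C_1D$ within $C_1e^{-D}$ of $G$. For each base point $z^0$ and each ordering of the variables, there is a rational map of degree $D^C$ in the coefficients of $\tilde G$, independent of $G$ and $z^*$, with the following property. If $\|z^0-z^*\|\le cr$, then for some ordering its value is within $e^{Ct-D}$ of $z^*$. Here $C$ and $c$ may depend on $C_1$.*

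**Proof.** Let $m_k$ be the leading $k\times k$ minor of $G'$, with $m_0=1$. The variables can be ordered so that $|m_k(z^*)|\ge c\|\omega_k(z^*)\|$ for all $k$. Indeed, suppose this holds for $k$. By Cramer's rule, the kernel of the first $k$ rows has a bounded basis $(v_j)_{j>k}$ whose last $q-k$ coordinates form the identity. Choosing variable $j$ next gives $|m_{k+1}|=|m_k|\,|dG_{k+1}(v_j)|$. Also, $\|\omega_{k+1}\|/\|\omega_k\|$ is the norm of $dG_{k+1}$ on that kernel. The best $j$ continues the induction.

In particular, $|m_k(z^*)|\ge e^{-Ct}$. By Eq. (6) and the Schwarz lemma, $|m_k(z)/m_k(z^*)-1|\le1/20$ on $\mathbb D(z^*,cr)$. The first $k$ equations define the first $k$ variables implicitly as a function $\zeta_k(z_{>k})$. Its derivative is bounded by Cramer's rule and Eq. (6), so it continues along rays to a polydisc of radius $cr$. The reduced function

$$f_k(z_k,z_{>k})=G_k\big(\zeta_{k-1}(z_{\ge k}),z_{\ge k}\big)$$

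has derivative $m_k/m_{k-1}$ in $z_k$. This is within relative distance $1/8$ of a constant of modulus between $e^{-Ct}$ and $e^{Ct}$. The function $f_k$ vanishes at the last coordinate of $\zeta_k(z_{>k})$.

Put $\rho_k=\vartheta^kr$ for a small constant $\vartheta$, and require $\|z^0-z^*\|\le\rho_{q+1}$. Suppose $|z_j-z_j^0|\le\rho_j$ for all $j>k$. Then $f(w)=f_k(z_k^0+w,z_{>k})$ has exactly one zero $w^*$ in $|w|\le2\rho_k$, and $|w^*|\le\rho_k/4$. On this disc, $1/f$ equals $\beta/(w-w^*)$ plus a holomorphic function bounded by $C|\beta|/\rho_k$, where $\beta=1/f'(w^*)$. Let $w_i$ run over $2D$ equally spaced points of $|w|=\rho_k$. Summing the Laurent series gives

$$\frac{\operatorname{mean}_i\,w_i^2/f(w_i)}{\operatorname{mean}_i\,w_i/f(w_i)}=\frac{\beta\,(w^*+O(4^{-D}))}{\beta\,(1+O(4^{-D}))}=w^*+O(4^{-D}). \tag{7}$$

This is a contour rule of the type introduced by Delves and Lyness (1967).

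We compute $\zeta_k$ recursively. At each node $w_i$, compute $\zeta_{k-1}$ and evaluate $\tilde G_k$. Apply Eq. (7), and compute $\zeta_{k-1}$ once more at the resulting point. Replace every reciprocal $1/x$ by $\bar x/(|x|^2+e^{-D})$, so that no poles occur.

Every exact divisor has modulus between $e^{-Ct}$ and $e^{Ct}$. By induction on $k$, the error is at most $e^{Ct-D}$ and all computed points stay in the required polydiscs. There are boundedly many successive stages, each of degree $D^C$ in $D^C$ quantities. The case $k=q$ returns $z^*$. □

**Lemma 6.** *For every integer $D\ge t$, the solution $(h_1,\dots,h_t)$ of Eq. (2) with $h_0=0$ is uniformly within $e^{-D}$ of a rational map of $(A,a_1,\dots,a_t)$ of degree at most $(2D)^{C\log(2t)}$.*

**Proof.** By prefixing zero inputs, and doubling $D$ if needed, we may take $t$ to be a power of two. Let $r$ be a sufficiently small constant multiple of $r_0$. The *index* of a framed trajectory $h$ is its label together with a nearest point $\gamma$ of $(r\mathbb Z)^n$ to $\Lambda h$. There are at most $(2t)^C$ indices.

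An *atlas of precision $D$* for a window of length $\ell$ assigns to each index a polynomial map $\tilde\phi$, of degree at most $D$ in each variable, whose coefficients are rational functions of the data $(A,a_1,\dots,a_t)$. We require the following for all admissible data. If a framed trajectory has this index and $\|h_0\|\le2-\ell/t$, then $\tilde\phi$ is within $e^{-D}$ of its chart on $\mathbb D(\gamma,r)$.

We build an atlas of precision $D$ for length $2\ell$ from atlases of precision $D'=C_2D$ for the halves. The integer $C_2$ is chosen last. Fix an index, with its map $\Lambda$, and a node $\gamma'$ of the tensor Chebyshev grid of degree $D$ on $\gamma+[-r,r]^n$. Suppose that a framed trajectory $h$ with $\|h_0\|\le2-2\ell/t$ has this index and the chart $\phi$. The target is the real trajectory $h^*=\phi(\gamma')$. By the choice of $r$,

$$\|h^*-h\|\le Cr\le\min\{1/t,\varepsilon_1/4\},$$

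so the atlases of the halves apply to $h^*$.

*Step 1: the gluing equations.* Take a frame along $h^*$ and restrict it to the halves. Let $\phi^-,\phi^+$ be the resulting charts and $z^*$ the pair of their centers. For $z=(z^-,z^+)$, let $\Phi(z)$ be the concatenation of $\phi^-(z^-)$ and $\phi^+(z^+)$, with the middle state taken from the first. On $\mathbb D(z^*,r/2)$ define

$$F(z)=\phi^-_\ell(z^-)-\phi^+_0(z^+),\qquad G(z)=\big(F(z),\ \Lambda\Phi(z)-\gamma'\big).$$

Then $G(z^*)=0$ and $\|G'\|\le C$. To verify Eq. (6), put

$$b_j^-=\frac{g_j(\ell)}{\max_{[0,\ell]}g_j},\qquad b_j^+=\frac{g_j(\ell)}{\max_{[\ell,2\ell]}g_j},\qquad\beta_k=\max_{0\le i\le k}\ \prod_{j\le i}b_j^-\prod_{j>n-k+i}b_j^+ .$$

Eq. (4) and Laplace expansion give $\|\wedge^kF'(z)\|\le C\beta_k$ for $k\le n$. By Lemma 4(c), $F'(z^*)$ equals $[\operatorname{diag}b^-,\,-\operatorname{diag}b^+]$ up to bounded factors with bounded inverses. The two index ranges in $\beta_k$ are disjoint, so $\beta_k$ is the modulus of a minor of this matrix. Hence $\|\wedge^kF'(z^*)\|\ge c\beta_k$.

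Order the rows of $F'(z^*)$ by always taking the one farthest from the span of its predecessors. The $k$th distance is at least $\sigma_k/\sqrt n$. Thus $\|\omega_k(z^*)\|\ge c\beta_k$, which proves Eq. (6) for $k\le n$.

A vector $v\in\ker F'(z^*)$ gives a solution $\delta=\Phi'(z^*)v$ of the variational equation along $h^*$, and $\delta=\phi'(\gamma')\Lambda\delta$. Therefore $\|v\|\le C\|\delta\|\le C\|\Lambda\delta\|$. It follows that

$$\|\omega_{2n}(z^*)\|\ge c\|\omega_n(z^*)\|\ge c\beta_n\ge e^{-Ct}.$$

Since $\|\omega_{k+1}\|\le C\|\omega_k\|$ everywhere, Eq. (6) also holds for $k>n$.

*Step 2: candidates.* Apply the formulas of Lemma 5, at precision $D'$, to the polynomial version of $G$. Do so for all pairs of indices of the halves, all orderings of equations and variables, and all base points in a bounded grid of spacing $cr$. Insert each result into the polynomial version of $\Phi$ and take real parts. This gives at most $(2t)^C$ candidate sequences, each rational in the data and defined without reference to $h$. By Step 1, one of them is within $e^{Ct-D'}$ of $h^*$.

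*Step 3: selection.* By Bernstein's approximation theorem, some real polynomial $P$ of degree $CD'$ is within $e^{-D'}$ of $\tanh$ on a fixed complex neighborhood of $[-7B,7B]$. For a real sequence $u$, define the polynomial residual

$$\mathcal E(u)=\sum_s\|u_s-P(Au_{s-1}+a_s)\|_2^2+\sum_{s,i}\Big(\frac{u_{s,i}}4\Big)^{2D'}+\|\Lambda u-\gamma'\|_2^2+\sum_{j,i}\Big(\frac{u_{s_j,i}-o_{j,i}}{2\varepsilon_1}\Big)^{2D'}. \tag{8}$$

Put $\tau=e^{-D'/2}$. For large $C_2$, the good candidate has $\mathcal E\le\tau$. Moreover, every real $u$ satisfies

$$\|u-h^*\|\le e^{Ct}\,(\mathcal E(u)+\tau)^{1/2}. \tag{9}$$

To prove this, first let $\mathcal E(u)\le e^{-C_3t}$ for a large constant $C_3$. Then $\|u\|\le4$, and $u$ is within $e^{Ct}(\mathcal E(u)+\tau)^{1/2}\le\varepsilon_1$ of the trajectory starting at $u_0$. That trajectory is within $3\varepsilon_1$ of $o_j$ at each time $s_j$, so Lemma 4(a) compares it with $h^*$ and gives Eq. (9). If instead $\mathcal E(u)>e^{-C_3t}$, Eq. (9) follows from $\|u\|\le4\max\{1,\mathcal E(u)^{1/2}\}$.

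Average the candidates with the weights $1/(\mathcal E+\tau)$. The weights sum to at least $1/(2\tau)$. By Eq. (9), each weight times the corresponding error is at most $e^{Ct}\tau^{-1/2}$. The average is therefore within $e^{Ct-D'/4}$ of $h^*$.

*Step 4: interpolation.* Let $\tilde\phi$ interpolate these averages at all nodes $\gamma'$. The interpolation operator, from node values to functions on $\mathbb D(\gamma,r)$, has norm at most $C^D$ with $C$ depending only on $n$. Comparison with the Taylor polynomial of $\phi$ at $\gamma$ bounds the error by

$$C^D\big(e^{Ct-D'/4}+(Cr/r_0)^D\big).$$

This is at most $e^{-D}$ when $r/r_0$ is small and $C_2$ is large. The new atlas is complete.

*Step 5: first and last levels.* For a window of length one, use $\Phi(z)=(z,\tanh(Az+a_1))$, approximated by means of $P$, and $G=\Lambda\Phi-\gamma'$. By Lemma 4(b), $G'(z^*)$ has a bounded inverse, so Eq. (6) holds. Steps 2–4 then give the atlas.

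On the full window, take the chart $\phi$ of the trajectory with $h_0=0$ and solve $G=\phi_0=0$. Lemma 4(c) and the row ordering of Step 1 verify the hypotheses of Lemma 5. Select among the candidates as in Step 3, with the last two terms of Eq. (8) replaced by $\|u_0\|_2^2$. Eq. (9) now follows directly from Eq. (2).

There are $\log_2t+2$ levels, so all precisions are at most $C_2^{\log_2t+2}D\le(2D)^C$. Each level applies rational maps of degree $(2D)^C$ to $(2D)^C$ earlier quantities. The final degree is at most $(2D)^{C\log(2t)}$. □

**Theorem 1.** *Let Assumptions 1–4 hold. There is a constant $C=C(\mathcal K,B)$ such that, for all $t,m\ge1$, with probability at least $1-\delta$ every model in the PCRNN class satisfies*

$$\mathbb E\,L(\mathbf y_t,\tilde{\mathbf y}_t)\le\frac1m\sum_{i=1}^mL(\mathbf y_{i,t},\tilde{\mathbf y}_{i,t})+CL_rd_y\sqrt{\frac{pM\log(2t)\log(2tM)}{m}}+3\sqrt{\frac{\log(2/\delta)}{2m}}. \tag{10}$$

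*The middle term with $L_r=1$ also bounds $\nu(\mathcal H_t,m)$.*

**Proof.** Fix an input sequence. Each block obeys Eq. (2), where $a_s$ collects the inputs and the upstream states. Approximate the blocks in order by Lemma 6, using the upstream approximants in $a_s$. As long as their errors are at most one, $\|a_s\|\le3B$ and the lemma applies.

Each block multiplies the upstream error by at most $e^{Ct}$ and adds $e^{-D}$. Thus $D=\lceil CtM+\log(1/\varepsilon)\rceil$ gives output error at most $\varepsilon$ at all times up to $t$. Since $d_h\le CM$, each block multiplies the degree in the weights by at most $(2D)^{C\log(2t)}$. The final degree satisfies

$$\log(2\kappa)\le CM\log(2t)\log(2D)\le CM\log(2t)\log(2tM)\log(2/\varepsilon). \tag{11}$$

Lemma 1 completes the proof. □

**Remark 1.** The output can have a derivative of size $e^{ct}$ in the weights, which is why a grid in weight space gives $\sqrt t$. In the proof above, this sensitivity affects only the precision $D$, and $D$ enters Eq. (11) through its logarithm.

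### 4.4. Lower bounds and comparison with fully-connected RNNs

From here on, constants may also depend on the architecture, but not on $t$ or $m$.

**Definition 4.** An $n\times n$ matrix $A$ is *accessible* in a class if some admissible $U$ acts as $A$ on a set of $n$ neurons and does not connect them with the other neurons, and if all these neurons may receive the same $n+1$ inputs and feed a common output.

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(a) Suppose $A$ is accessible, and there are index sets $I,J,K$ of equal size such that all eigenvalues of $A[I,I]$ have modulus greater than one and*

$$\det A[I,I]\,\det A[I,J]\,\det A[J,K]\,\det A[K,I]<0. \tag{12}$$

*If $B\ge B_0(A)$, then $\nu(\mathcal H_t,m)$ is bounded above and below by constant multiples of $\min\{1,\sqrt{t/m}\}$.*

*(b) Suppose $A$ is coherent with spectral radius greater than one, and all scalar multiples of $A$ near $A$ are accessible. If $B\ge B_0(A)$, then $\nu(\mathcal H_t,m)\ge c\min\{1,\sqrt{\log(2t)/m}\}$.*

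**Proof.** Give the other neurons zero input weights, so that they stay at zero. For large $B$, the first $n$ inputs supply any forcing $a_s$ in a prescribed bounded set. Zero inputs keep the zero state, so short sequences can be padded at the beginning. One sequence is always shattered, which covers bounded $t$.

(a) The output is $e^{Ct}$-Lipschitz in the weights. A grid in weight space and Dudley's integral give the upper bound, as in Chen et al. (2020). For the lower bound, we construct a fold followed by an expansion, in the spirit of Marotto (1978).

Call a time *quiet* if the neurons outside $I$ are driven to saturation. Suppose first that their states then equal exactly one. Let $\xi$ be the vector of pre-activations on $I$ at a quiet time. For any $\bar z_1,\bar z_2\in\mathbb R^n$, suitable forcing produces the three steps

$$z_1=\bar z_1+A[\cdot,I]\tanh\xi,\quad z_2=\bar z_2+A(\tanh z_1-\tanh\bar z_1),\quad F(\xi)=A[I,\cdot](\tanh z_2-\tanh\bar z_2),$$

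the last of which is quiet. Here $F(0)=0$ and $F'(0)=(A\Gamma_2A\Gamma_1A)[I,I]$, with $\Gamma_i=\operatorname{diag}\operatorname{sech}^2\bar z_i$.

By the Cauchy–Binet formula, $\det F'(0)$ is affine in each of the $2n$ diagonal entries. It equals $(\det A[I,I])^3$ when both diagonals are the indicator of $I$. By Eq. (12), it has the opposite sign when $\Gamma_2$ and $\Gamma_1$ are the indicators of $J$ and $K$. So it takes both signs on $(0,1)^{2n}$. Moving one entry at a time between two generic points of opposite sign, we find a zero at which the derivative in some entry $i_0$ is nonzero.

At this zero, $F'(0)$ has corank one. Let $v$ and $w$ be its right and left null vectors. For each of the $2n$ intermediate neurons, let $\alpha_i$ be the derivative of its pre-activation along $v$, and $\beta_i$ the derivative of $w^TF$ with respect to its state. The derivative of the determinant in entry $i$ is proportional to $\alpha_i\beta_i$, so $\alpha_{i_0}\beta_{i_0}\ne0$. The chain rule gives

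$$w^TF''(0)(v,v)=\sum_i\beta_i\alpha_i^2\tanh''(\bar z^{(i)}),$$

where $\bar z^{(i)}$ is the corresponding entry of $(\bar z_1,\bar z_2)$. Reversing the sign of $\bar z^{(i_0)}$ preserves all first derivatives and reverses one nonzero term. We may therefore assume that the sum is nonzero.

By the Morse lemma with parameters, $F$ is then $(\xi_1^2,\xi_2,\dots)$ in suitable local coordinates. Hence there are distinct regular points $\xi^+,\xi^-$, arbitrarily near zero, with a common image $\eta$.

A further quiet step can realize $T(\xi)=A[I,I]\tanh\xi$. In a suitable norm, the local inverse of $T$ is a contraction on a closed ball $2\mathbb B$ about zero. Take $\xi^\pm$ in the interior of $\mathbb B$. For large $N$, the map $R=T^N\circ(F-\eta)$ has two continuous right inverses $R_\pm:2\mathbb B\to\mathbb B$, with images as close to $\xi^\pm$ as we wish. Some coordinate separates these images with a positive margin.

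Now use a large finite saturating input. Over one period of $N+3$ steps, the true network differs from $R$ by an error in $\mathbb B$, whatever its past. Given $(\xi^{(1)},\dots,\xi^{(d)})\in\mathbb B^d$, run $d$ periods, resetting the pre-activations on $I$ to $\xi^{(i)}$ at the start of period $i$. The error $\mathrm{err}_i$ of that period is continuous in these vectors. For signs $\sigma_1,\dots,\sigma_d$ and $\xi^{(d+1)}=0$, Brouwer's theorem gives a solution of

$$\xi^{(i)}=R_{\sigma_i}\big(\xi^{(i+1)}-\mathrm{err}_i\big),\qquad i=1,\dots,d.$$

At this solution the resets change nothing. It is therefore a true run that visits the two separated sets in the order $\sigma$.

Store $\xi^{(1)}$ in the weights of input $n+1$, which is active only at the first step. The inputs are then independent of $\sigma$. The $i$th test sequence stops at the start of period $i$, and its last input subtracts the separating threshold. A large output weight of the appropriate sign shows that $\lfloor t/(N+3)\rfloor$ sequences are shattered. Lemma 2 applies.

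(b) We adapt the interpolation argument for linear recurrences (Dasgupta and Sontag, 1996). Since $\tanh$ is odd, replacing $h_s$ by $\epsilon_1^sS_1h_s$ makes $A$ nonnegative, with a positive Perron vector $v$. For the nearby multiples of $A$, the Perron eigenvalue $\mu$ covers an interval $[\mu_1,\mu_2]$ with $\mu_1>1$.

Assign the $N=2^d$ sign vectors to $N$ equally spaced points of this interval. Let $P_i$, of degree less than $N$, interpolate their $i$th signs. Its coefficients are at most $e^{CN}$ by Lagrange's formula. Feed these coefficients, highest first and multiplied by $\varepsilon v$, as the forcing. The state becomes

$$\varepsilon P_i(\mu)v+O(\varepsilon^3e^{CN}).$$

With $\varepsilon=e^{-C'N}$ and $C'$ large, the prescribed sign times the state is at least $\varepsilon v/2$ entrywise.

There are constants $\mu'>1$ and $b_0>0$ such that $\tanh(\mu_1bv)\ge\min\{\mu'b,b_0\}v$ for all $b\ge0$. After $CN$ further steps with zero forcing, the signed state is thus at least $b_0v$. So $d\ge\log_2t-C$ sequences are shattered, and Lemma 2 applies. □

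**Corollary 1.** *Let Assumptions 1–3 hold.*

*(a) Let $d_h\ge2$, $d_x\ge3$, and let $B$ exceed an absolute constant. Let $\hat\nu$ and $\nu$ be the worst-case gaps of a PCRNN class satisfying Assumption 4 and of the FCRNN class with the same dimensions and weight bound. For $m\ge t$,*

$$\hat\nu\le C\,\frac{\log(2t)}{\sqrt t}\,\nu .$$

*(b) Let $A$ be an $n\times n$ matrix with no zero minor that is expanding, in the sense that all eigenvalues of all its principal submatrices have modulus greater than one. Let the diagonal blocks of a PCRNN range over a small compact neighborhood of $A$. Suppose one block receives $n+1$ inputs and feeds an output, and $B$ is large enough. For $m\ge t$,*

$$c\sqrt{\frac{\log(2t)}m}\le\hat\nu\le C\,\frac{\log(2t)}{\sqrt m}\quad\text{if }A\text{ is coherent},\qquad c\sqrt{\frac tm}\le\hat\nu\le C\sqrt{\frac tm}\quad\text{otherwise}.$$

**Proof.** For (a), combine Theorem 1 with Theorem 2(a) for $A=\begin{pmatrix}2&-1\\1&2\end{pmatrix}$, $I=K=\{1\}$ and $J=\{2\}$.

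For (b), coherence of a matrix with no zero minor persists in a neighborhood, so Theorems 1 and 2(b) give the first case. For the second, write $\Sigma_{JK}$ for the sign of $\det A[J,K]$, and suppose that Eq. (12) never holds. Fix a set $I$ of size $k$. Then $\Sigma_{II}\Sigma_{IJ}\Sigma_{JK}\Sigma_{KI}=1$ for all $J,K$ of that size. Taking $K=I$ gives $\Sigma_{IJ}=\Sigma_{JI}$, and hence $\Sigma_{JK}=\Sigma_{II}\Sigma_{IJ}\Sigma_{IK}$. This is Definition 1 with $\epsilon_k=\Sigma_{II}$ and $S_k=\operatorname{diag}(\Sigma_{IJ})_J$. An incoherent $A$ therefore satisfies Eq. (12), and Theorem 2(a) applies. □

**Remark 2.** Every matrix with no zero minor becomes expanding after multiplication by a large scalar. Part (b) thus covers almost every block at high gain.

## 5. RNN based model predictive control

An MPC with $N$ sampling periods of length $\Delta$ and integration step $h_c$ runs its model for $t=N\Delta/h_c$ steps. State constraints involve the whole prediction, so a natural loss is

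$$L_{\max}=\min\Big\{1,\ \max_{s\le t}\|\mathbf y_s-\tilde{\mathbf y}_s\|_2^2\Big\}.$$

Let $\hat L_{\max}$ be its training mean.

**Corollary 2.** *Under Assumptions 1, 2 and 4, with probability at least $1-\delta$, every model and every $b\in(0,1]$ satisfy*

$$\mathbb P\Big(\max_{s\le t}\|\mathbf y_s-\tilde{\mathbf y}_s\|_2\ge b\Big)\le\frac1{b^2}\left(\hat L_{\max}+C(\mathcal K,B)\sqrt{\frac{pM\log(2t)\log(2tMd_y)}m}+3\sqrt{\frac{\log(2/\delta)}{2m}}\right).$$

**Proof.** Use the approximants from the proof of Theorem 1 with accuracy $\varepsilon/(2\sqrt{d_y})$. They change $L_{\max}$ by at most $\varepsilon$. Comparing the approximate loss with a threshold requires the signs of $t$ polynomials of degree $Cd_y\kappa$. Warren's bound gives pseudo-dimension at most $Cp\log(2td_y\kappa)$. Apply the entropy argument of Lemma 1 directly to this loss class, using the first inequality of Eq. (11), and finish with Markov's inequality. □

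**Remark 3.** For a fixed gap, the required number of sequences grows at most as $\log^2(N\Delta/h_c)$. The guarantee concerns the training distribution. A closed-loop guarantee would also need control of the change of distribution caused by feedback.

## 6. Application

We illustrate the theorems, without simulation, on the two stirred tank reactors in series of Alhajeri et al. (2023). Each reactor supplies three model inputs: a concentration, a temperature and a heat rate. Give each reactor two neurons, so that

$$U=\begin{pmatrix}A_1&0\\A_{21}&A_2\end{pmatrix}.$$

Let $A_1,A_2$ have diagonal entries in $[2,3]$ and off-diagonal entries in $[1/2,1]$. Let $A_{21}$ be free, and let $B$ be large. The diagonal blocks are positive with determinant at least three, hence coherent. Their spectral radius is at least $5/2$, so bounds for contractive networks do not apply. Table 1 compares three classes.

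**Table 1 – Worst-case gap for $m\ge t\ge2$.**

| Model class | Gap | Reason |
|---|---|---|
| PCRNN above | $O(\log t/\sqrt m)$ | Theorem 1 |
| Same PCRNN, with one off-diagonal entry of $A_1$ in $[-1,-1/2]$ | order $\sqrt{t/m}$ | Theorem 2(a), $I=K=\{1\}$, $J=\{2\}$ |
| Original diagonal blocks, all other connections allowed | order $\sqrt{t/m}$ | Theorem 2(a), $I=K=\{1\}$, $J=\{3\}$, $U_{13}U_{31}<0$ |

The first two classes have the same connections, the same number of weights and the same Frobenius norms. No bound based only on those quantities can distinguish them. The third row shows that the partial connectivity is needed as well. The lower bounds concern worst-case input distributions, and they do not predict the error on a particular reactor data set.

## 7. Conclusion

For partially-connected tanh RNNs with bounded weights and inputs and diagonal blocks in a compact coherent set, we proved a generalization gap of $O(\log t/\sqrt m)$ with no stability assumption. Under the conditions of Corollary 1, fully-connected networks have a worst-case gap of order $\sqrt{t/m}$, and so do partially-connected networks with a generic expanding block that is not coherent. In the coherent case, the upper and lower bounds proved here differ by a factor $\sqrt{\log t}$. We have not estimated how the constants grow with the block size.
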